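# The Memory Exponents of Approximate Equilibria in Games with Qualitative and Quantitative Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a concurrent game with deterministic strategies and observable actions, in which each agent ranks an LTL goal above a mean-payoff reward. Finite-state strict $\epsilon$ Nash equilibria meeting a given LTL specification may exist for every $\epsilon>0$, although no exact finite-state equilibrium meets it. We ask how fast the largest of the agents' machines must then grow as $\epsilon\to0$.

For two agents the answer is always $\Theta(\epsilon^{-1/2})$, $\Theta(\epsilon^{-2/3})$ or $\Theta(\epsilon^{-1})$. All three rates occur, and one can decide which applies. For any number of agents with identical interests, one of whom can secure the optimal payoff alone, the rate is $\epsilon^{-\alpha+o(1)}$, where $\alpha$ is given by an entropy formula. Every rational in $(0,1]$ occurs as $\alpha$, and with three agents $\alpha$ can be the transcendental number $1-\frac23\log_32$.

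## 1 Introduction

Equilibrium analysis of a multi-agent system is most useful when it produces strategies that the agents can run. For this reason strategies are usually taken to be finite-state machines, one for each agent. Gutierrez, Murano, Perelli, Rubin, Steeples and Wooldridge [10] study such machines in games where an agent first wants to satisfy a formula of Linear Temporal Logic (LTL) and then wants a high mean payoff. They show that the existence of a finite-state strict $\epsilon$ Nash equilibrium satisfying a designer's specification is 2ExpTime-complete.

The tolerance $\epsilon$ matters because the two kinds of objective interact. Suppose that a robot must be serviced infinitely often, and that every service has a cost. A finite-state robot can make the average cost small by counting to a large number between services, but it cannot make it zero. A single controller needs about $1/\epsilon$ states to come within $\epsilon$ of the optimum. Matching linear bounds are also known for a coalition that runs one joint machine [4, 15].

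In an equilibrium, however, each agent has its own machine. Two robots might each hold half of the digits of the counter and announce carries through their actions. Whether they can do so depends on which signals the arena makes free. It also depends on incentives, because an agent who alone holds a digit can lie about it. This leads to our question: *how many states per agent does an equilibrium need as $\epsilon$ tends to $0$?*

**Contributions.** Fix a game and a specification. Let $M(\epsilon)$ be the least $m$ such that some strict $\epsilon$ Nash equilibrium meets the specification with at most $m$ states per agent. Assume that $M(\epsilon)$ is finite for every $\epsilon>0$.

We first classify all two-agent games (Theorem 1). The function $M$ is bounded, or it has order exactly $\epsilon^{-1/2}$, $\epsilon^{-2/3}$ or $\epsilon^{-1}$, and the case that holds is decidable. The exponent $2/3$ comes from limited trust. It cannot occur when the specification requires both agents' goals to be met.

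We then consider any number of agents with identical interests, one of whom can secure the optimum alone. Here incentives play no part, and we determine the exponent of an unbounded $M$ on every arena (Theorem 2). It is the solution of an entropy optimisation problem. Consequently the finite classification does not extend to arbitrarily many agents: all rational exponents in $(0,1]$ occur, and a transcendental exponent occurs for each number of agents from three onwards.

The paper is organised as follows.

- Section 2 fixes the model and gives an example.
- Section 3 proves the classification for two agents.
- Section 4 proves the entropy formula.
- Section 5 reviews related work, and Section 6 concludes.

## 2 Game Structures

We use the model of [10].

**Games.** An *arena* consists of finite sets $\mathrm{Ag}$, $\mathrm{Act}$ and $\mathrm{St}$ of agents, actions and states, an initial state, and a transition function $\mathrm{St}\times\mathrm{Act}^{\mathrm{Ag}}\to\mathrm{St}$. We put $n=|\mathrm{Ag}|$ and call the elements of $\mathrm{Act}^{\mathrm{Ag}}$ *decisions*. A $\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})$ *game* $G$ also labels states by atomic propositions, and gives each agent $a$ an LTL goal $\gamma_a$ and weights $\kappa_a:\mathrm{St}\to\mathbb Z$.

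The payoff of $a$ on an execution is a pair $(s,x)$. Here $s\in\{\bot,\top\}$ is the truth value of $\gamma_a$, and $x$ is the limit inferior of the average weight. Payoffs are ordered lexicographically with $\bot<\top$, and $(s,x)+\epsilon$ means $(s,x+\epsilon)$.

**Machines and equilibria.** A strategy maps finite sequences of decisions to actions. A *machine* is a finite deterministic automaton that reads decisions and has an action attached to each state. A *profile* consists of one machine per agent. Its *size* is the largest number of states of any of its machines.

A profile is a *strict $\epsilon$ Nash equilibrium* if every unilateral deviation, finite-state or not, gives the deviator strictly less than its current payoff plus $\epsilon$. The *regret* of a profile is the infimum of the $\epsilon>0$ for which this holds. Profiles of regret $0$ are the ordinary Nash equilibria, which we call *exact*.

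**The memory function.** An *instance* is a game with an LTL specification $\Phi$. From now on we consider only profiles whose outcome satisfies $\Phi$; deviations need not satisfy it. Let $M(\epsilon)$ be the least size of a strict $\epsilon$ Nash equilibrium.

The instance is *approximable* if $M(\epsilon)<\infty$ for all $\epsilon>0$. There are finitely many profiles of each size, so $M$ is bounded if and only if an exact equilibrium exists. An approximable instance without an exact equilibrium is *borderline*.

Constants in asymptotic notation may depend on the instance. We often use the following *denominator bound*: a rational with denominator $O(m)$ either equals a given fixed rational or differs from it by $\Omega(1/m)$.

**The game graph.** Let $V$ be the product of $\mathrm{St}$ with deterministic parity automata for the goals and for $\Phi$. An *edge* is a pair $e=(v,d)$ of a vertex and a decision. It leads to the successor of $v$ under $d$ and carries the weights of $v$. We write $e_a=d(a)$.

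The truth of each formula now depends only on the set of edges taken infinitely often. If the formulae are Boolean combinations of formulae $\mathsf{GF}p$, this already holds in the arena, and we may take $V=\mathrm{St}$. A set $C$ of edges is *strongly connected* if it is the edge set $E(X)$ of a nonempty closed walk $X$. We write $\mathsf{sat}_a(C)$ for the truth value of $\gamma_a$ when $C$ is the set of edges taken infinitely often.

We add closed walks by adding edge multiplicities. By Euler's theorem, a sum with strongly connected support is again a closed walk. Let $|X|$ be the length of $X$, and let $\mathrm{avg}(X)\in\mathbb Q^{\mathrm{Ag}}$ be its vector of mean weights.

Let $F(C)$ be the convex hull of the means of the simple cycles in $C$, and let $F^\circ(C)$ be its relative interior. The polytope $F(C)$ is a linear image of the polytope of normalised circulations on $C$. Hence the means of closed walks with edge set exactly $C$ are the rational points of $F^\circ(C)$. We write $F_a(C)$ and $F_a^\circ(C)$ for the projections to coordinate $a$.

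Given a strongly connected set $S$ and a linear form $\psi$, call an edge *critical* if it lies on a cycle in $S$ whose mean maximises $\psi$ over $F(S)$. We use two standard consequences of decomposition into simple cycles.

- A closed walk in $S$ attains the maximum if and only if all its edges are critical.
- If a closed walk comes within $\eta$ of the maximum, then maximising cycles account for all but an $O(\eta)$ fraction of its steps.

**Example 1.** There are two agents, with actions $\{0,\dots,4\}$. The initial state is $\mathit{hub}$, and decisions there have the following effects.

| Decision at $\mathit{hub}$ | Next state | Weights of that state |
|---|---|---|
| $(0,0)$ | $\mathit{hub}$ | $(0,0)$ |
| $(1,1)$ or $(2,1)$ | $\mathit{toll}$ | $(0,-1)$ |
| $(3,3)$ | $\mathit{bonus}$ | $(0,1)$ |
| $(3,4)$ | $\mathit{service}$ | $(-1,0)$ |
| any other | $\mathit{out}$ | $(0,0)$ |

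From $\mathit{toll}$, $\mathit{bonus}$ and $\mathit{service}$, the decision $(0,0)$ returns to $\mathit{hub}$. All other decisions lead to $\mathit{out}$, which is absorbing. Let
$$\gamma_1=\mathsf{GF}\,\mathit{bonus}\wedge\neg\mathsf{GF}\,\mathit{service},\qquad \gamma_2=\mathsf{true},\qquad \Phi=\mathsf{GF}\,\mathit{service}.$$

Either agent can obtain mean payoff $0$ by forcing $\mathit{out}$, so services must be $\Omega(1/\epsilon)$ steps apart on average. The agents can space them out using three nested loops.

1. Both agents count $k$ steps at $\mathit{hub}$ and then visit $\mathit{toll}$.
2. Agent 1 alone counts $k$ tolls, and marks the last one by playing $2$. Both agents then count $k$ bonuses, which refund agent 2.
3. Agent 2 alone counts $k$ such rounds. At the end of a round it either allows one more bonus or, every $k$-th time, calls for a service.

This uses $O(k^2)$ states per agent and has regret $O(k^{-3})$. Agent 1 cannot be left to count the refunds alone, since it would then repeat them forever and achieve its goal. We shall prove that the scheme is optimal, so that $M(\epsilon)=\Theta(\epsilon^{-2/3})$.

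## 3 Two-Agent Games Have Exactly Four Growth Rates

**Theorem 1.** *For every approximable two-agent instance, as $\epsilon\to0$ the function $M(\epsilon)$ is*
$$\Theta(1),\qquad\Theta(\epsilon^{-1/2}),\qquad\Theta(\epsilon^{-2/3})\qquad\text{or}\qquad\Theta(\epsilon^{-1}).$$
*All four cases occur. One can decide whether a two-agent instance is approximable and, if so, which case holds. The third case does not occur if $\Phi$ implies both goals.*

The proof has four steps, which are assembled in Section 3.5.

**Punishments and templates.** Section 3.1 describes equilibrium outcomes by finitely many linear systems. This gives general bounds for any number of agents.

**Sharing a counter.** Section 3.2 defines *nests*, which are pairs of nested loops that can be entrusted to different agents. It builds small equilibria from four types of nest.

**Extracting a nest.** Section 3.3 shows that if profiles of size $m$ achieve regret $o(1/m)$ in a borderline instance, then a nest of one of these types exists.

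**The second gap.** Section 3.4 shows that regret $o(m^{-3/2})$ requires one of the three types that already give regret $O(m^{-2})$.

### 3.1 Punishments and Templates

In this subsection $n$ is arbitrary. The *punishing value* $\mathrm{pun}_a(v)$ is the infimum, over machines of the other agents, of the supremum of the payoffs that $a$ can obtain against them from $v$. It is *attained* if the infimum is a minimum.

We use the following known results on finite turn-based games. In a mean-payoff parity game, the maximiser receives the mean payoff if a parity condition holds, and $-\infty$ otherwise. Values are computable, and finite values are rational. The minimiser has an optimal finite-state strategy, and the maximiser has finite-state $\eta$-optimal strategies for every $\eta>0$ [2, 4, 5].

In an energy parity game, the protagonist must satisfy a parity condition and keep the partial sums of the weights bounded below. Such games are decidable. On a fixed graph with fixed priorities, a winning protagonist needs memory at most linear in the largest absolute integer weight [4].

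**Lemma 1.** *Write $\mathrm{pun}_a(v)=(s,x)$.*

1. *The pair $(s,x)$ is computable, $x$ is rational, and attainment is decidable.*
2. *For $0<\eta\le1$, machines of size $O(1/\eta)$ can hold $a$ to $(s,x+\eta)$.*
3. *Suppose that the value is not attained. Against machines whose sizes have product $\Pi$, the supremum of the payoffs of $a$ is at least $(s,x+\Omega(1/\Pi))$.*

*Proof.* Machines are deterministic, so $a$ can anticipate their actions. We therefore use the turn-based game in which the coalition of the other agents moves first in each round. Each member of the coalition can run a copy of a finite-state coalition strategy.

If $a$ can force $\gamma_a$, then $s=\top$. In this case $x$ is the value of the mean-payoff parity game with maximiser $a$, and it is attained.

Otherwise $s=\bot$. A finite-state coalition strategy holds $a$ to $(\bot,x')$ exactly when it forces $\neg\gamma_a$ and all reachable cycles in its product with the graph have $\kappa_a$-mean at most $x'$. Thus $-x$ is the value of the coalition's mean-payoff parity game with goal $\neg\gamma_a$ and weights $-\kappa_a$. The same condition says that the strategy wins the energy parity game with weights $x'-\kappa_a$. Taking $x'=x$ decides attainment. Taking $x'=x+1/\lceil1/\eta\rceil$ and clearing denominators gives (2).

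For (3), agent $a$ faces a graph with at most $|V|\Pi$ nodes. The second component of its supremum is the mean of a simple cycle in that graph. Now apply the denominator bound. ∎

Let $S\subseteq U$ be sets of edges such that $S$ is strongly connected, satisfies $\Phi$, and is reachable from the initial vertex within $U$. Consider the targets of all edges obtained from an edge of $U$ by changing at most the action of $a$. Let $(s_a,\zeta_a)$ be the largest value of $\mathrm{pun}_a$ at these targets. We call $(U,S)$ a *template* if $s_a\le\mathsf{sat}_a(S)$ for every $a$. In a template:

- agent $a$ is *active* if $s_a=\mathsf{sat}_a(S)$;
- an active agent is *delicate* if one of these targets has punishing value $(s_a,\zeta_a)$ and the value is not attained there;
- a number $x$ is *acceptable for $a$* if $x\ge\zeta_a$ when $a$ is active, and $x>\zeta_a$ when $a$ is delicate.

A vector is acceptable if each coordinate is acceptable for the corresponding agent.

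To *guard* a play in $U$ means to switch to the machines of Lemma 1 once an agent is seen to depart from it. An inactive deviator then loses its goal. An active deviator obtains at most $(s_a,\zeta_a)$, or at most $(s_a,\zeta_a+\eta)$ if it is delicate. For machines that know the current vertex and can identify the deviator, guarding adds $O(1)$ states, or $O(1/\eta)$ states if some agent is delicate.

**Lemma 2.**

1. *Consider a profile of finite regret $\delta$, whose outcome has mean vector $u$. Let $U$ be the edges of the outcome and $S$ those taken infinitely often. Then $(U,S)$ is a template and $u\in F^\circ(S)$. Active agents satisfy $u_a\ge\zeta_a-\delta$. Delicate agents satisfy $u_a\ge\zeta_a+\Omega(1/\Pi_{-a})-\delta$, where $\Pi_{-a}$ is the product of the other agents' sizes.*
2. *If $F^\circ(S)$ contains an acceptable vector for some template, then an exact equilibrium exists.*

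*Proof.* For (1), agent $a$ can reach each of the targets that define $(s_a,\zeta_a)$. There it faces the same machines, started in other states. Yet no deviation gives it more than $(\mathsf{sat}_a(S),u_a+\delta)$. The inequalities follow from the definition of $\mathrm{pun}_a$ and Lemma 1(3).

For (2), the conditions on the vector are rational and linear, so we may take it to be rational. It is then the mean of a closed walk with edge set $S$. All agents follow a path in $U$ to this walk, repeat the walk forever, and guard the play with a small enough $\eta$. ∎

**Proposition 1.** *For a borderline instance with $n$ agents, $M(\epsilon)=\Omega(\epsilon^{-1/n})$ and $M(\epsilon)=O(\epsilon^{-1})$. Approximability and the existence of an exact equilibrium are decidable.*

*Proof.* Let a profile have regret $\delta$, and let $\Pi$ be the product of its machine sizes. Its outcome has period at most $|V|\Pi$. If $\delta\Pi$ is below a suitable positive constant, then Lemma 2(1) and the denominator bound show that $u$ is acceptable. Lemma 2(2) then gives an exact equilibrium. So in a borderline instance $\Pi=\Omega(1/\delta)$, which proves the lower bound.

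Suppose that the instance is approximable. By Lemma 2(1) and compactness, some template has a point $x\in F(S)$ with $x_a\ge\zeta_a$ for all active $a$.

Conversely, given such a point, we may take it to be the mean of a nonnegative integer circulation $Z$ on $S$. Fix a closed walk $W$ with edge set $S$. Repeating $W+kZ$, guarded with $\eta=1/k$, gives size $O(k)$ and regret $O(1/k)$. This proves the upper bound.

Together with Lemma 2, these arguments reduce both decision problems to finitely many rational linear systems. ∎

### 3.2 Sharing a Counter Between Two Agents

For the rest of Section 3 there are two agents, and $b$ denotes the agent other than $a$. Fix a template $(U,S)$.

A strongly connected set $C\subseteq S$ is *$a$-safe* if $\mathsf{sat}_a(C)\le\mathsf{sat}_a(S)$. An *$a$-switch from $C$ to $C'$* is a pair of edges $r\in C$, $r'\in C'$ with the same source, whose decisions differ exactly in the action of $a$.

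**Definition 1.** A *nest* $(a,C_0,C)$ consists of an agent $a$ and strongly connected sets $C_0\subseteq C\subseteq S$ such that:

- $C_0$ is $a$-safe, and there is an $a$-switch from $C_0$ to $C$;
- $C$ is $b$-safe, and there is a $b$-switch from $C$ to $S$.

We call $a$ the *inner* agent.

**Lemma 3.** *Let $(a,C_0,C)$ be a nest. Let $X,Y,W$ be closed walks with edge sets $C_0,C,S$ respectively, where $Y$ uses each of its edges at least twice. Let $k\ge1$, $0<\eta\le1$ and $T=k(kX+Y)+W$. Suppose that $y$ is acceptable, that $y_c\ge\zeta_c+\eta$ for each delicate agent $c$, and that*
$$\mathrm{avg}_a(X),\ \mathrm{avg}_a(kY+W)\le y_a,\qquad \mathrm{avg}_b(kX+Y),\ \mathrm{avg}_b(W)\le y_b.$$
*Then there is a profile of size $O(k|X|+k|Y|+|W|+1/\eta)$ and regret at most $\max_c\,(y_c-\mathrm{avg}_c(T))$.*

*Proof.* Let $(r,r')$ be the $a$-switch and $(g,g')$ the $b$-switch. Rotate $X$ to start with $r$, and $W$ to start with $g'$. Rotate and split $Y$ as $Y_1Y_2$, where $Y_1$ starts with $g$ and $Y_2$ starts with $r'$. After a fixed path in $U$, the intended outcome is $((Y_1X^kY_2)^kW)^\omega$.

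Both machines track their position in the pattern $(Y_1X^*Y_2\mid W)^\omega$. This pattern has two choice points.

The choice between $X$ and $Y_2$ depends only on the action of $a$. Agent $a$ counts the copies of $X$, and needs this counter only inside $X^*$. The choice between $Y_1$ and $W$ depends only on the action of $b$. Agent $b$ counts the rounds, and needs this counter only outside $W$. Each agent guards against departures of the other from the pattern. The size is as stated.

A detected deviation is harmless by the assumptions on $y$. An undetected deviation of $a$ changes only the numbers of copies of $X$. Up to a bounded remainder, each prefix of the resulting play is a sum of copies of $X$ and of $kY+W$. So its mean payoff for $a$ is at most $y_a$. The edges taken infinitely often form $C_0$ or $S$, so the truth value of $\gamma_a$ does not improve.

Similarly, an undetected deviation of $b$ produces copies of $kX+Y$ and of $W$. The edges taken infinitely often then form $C$ or $S$. ∎

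Call an agent $i$ *flat* if it is active, not delicate, and $\zeta_i=\max F_i(S)$. No walk inside $S$ gives such an agent a mean payoff above $\zeta_i$.

When a flat agent $i$ has been chosen, we call the other agent $j$ and take critical edges with respect to the form $x\mapsto x_i$. Let $\mathit{lo}$ and $\mathit{hi}$ be the least and greatest $\kappa_j$-means of cycles of critical edges, and put
$$J=\{x\in(\mathit{lo},\mathit{hi}):x\text{ is acceptable for }j\},\qquad\theta=\inf J.$$
If $J$ is nonempty, then it is $(\theta,\mathit{hi})$ or $[\theta,\mathit{hi})$. In the second case $\theta>\mathit{lo}$ and $j$ is not delicate.

**Definition 2.** A nest $(a,C_0,C)$ has

- *type A* if there are an acceptable $p\in F^\circ(C_0)\cap F^\circ(C)$ and a point $u\in F^\circ(S)$ with $u\le p$ coordinatewise.

Suppose that $i$ is flat and all edges of $C$ are critical. Then the nest has

- *type B* if $a=j$ and $F^\circ_j(C_0)$ meets $J$;
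- *type C* if $a=i$, $F^\circ_j(C)$ meets $J$, and $F^\circ_j(C_0)$ meets $[\theta,\infty)$;
- *type D* if $a=i$, $F^\circ_j(C)$ meets $J$, and $F_j(C_0)$ meets $[\theta,\infty)$.

Type D differs from type C only in allowing an endpoint of $F_j(C_0)$.

**Proposition 2.** *A nest of type A, B or C gives $M(\epsilon)=O(\epsilon^{-1/2})$. A nest of type D gives $M(\epsilon)=O(\epsilon^{-2/3})$.*

*Proof.* We apply Lemma 3, doubling $Y$ when necessary. All witnesses in Definition 2 may be taken to be rational.

*Type A.* Choose fixed $X$ and $Y$ of mean $p$, a fixed $W$ of mean $u$, and $y=p$. The size is $O(k)$ and the regret is $O(1/|T|)=O(k^{-2})$.

For the remaining types put $y_i=\zeta_i$. The conditions of Lemma 3 for agent $i$ then hold automatically. Let $y_j$ be the mean of the loop that $j$ counts, which is $X$ for type B and $kX+Y$ for types C and D.

We form $W$ by adding critical cycles to a fixed closed walk $W_0$ with edge set $S$. We choose these cycles so that
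$$-O(1)\ \le\ \text{the total of }\kappa_j-y_j\text{ over }T\ \le\ 0.\tag{1}$$
The loop of $j$ contributes nothing to this total, so (1) gives the remaining inequality for $j$ in Lemma 3. The total of $\zeta_i-\kappa_i$ over $T$ comes from $W_0$ alone. Hence the regret is $O(1/|T|)$.

*Type B.* Fix $X$ with $\mathrm{avg}_j(X)\in J$, and fix any $Y$. Before cycles are added, the total in (1) is $O(k)$ in absolute value. Since $y_j$ is a constant in $(\mathit{lo},\mathit{hi})$, adding $O(k)$ cycles of mean $\mathit{lo}$ or $\mathit{hi}$ achieves (1). With constant $\eta$, the size is $O(k)$, and $|T|=\Theta(k^2)$.

*Type C.* Fix $X$ and $Y$ with $\mathrm{avg}_j(X)\ge\theta$ and $\mathrm{avg}_j(Y)\in J$. Then $y_j\ge\theta$, and $y_j\ge\theta+\Omega(1/k)$ if $\theta\notin J$. So $y_j$ is acceptable, we can take $\eta=\Omega(1/k)$, and $y_j-\mathit{lo}=\Omega(1/k)$.

The total over $W_0$ is bounded. If it is positive, $O(k)$ cycles of mean $\mathit{lo}$ achieve (1). Again the size is $O(k)$ and $|T|=\Theta(k^2)$.

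*Type D.* We may assume that the nest does not have type C. Then $C_0$ contains a cycle $Z$ of $\kappa_j$-mean at least $\theta$, and also a cycle of mean below $\theta$. Therefore $F_j^\circ(C)$ is a nondegenerate open interval. As it meets $J$, it contains a point above $\theta$.

Fix $Y_0$ with edge set $C$ and $\mathrm{avg}_j(Y_0)>\theta$, and fix $X_0$ with edge set $C_0$. Put $X=X_0+kZ$ and $Y=ckY_0$ for a large constant integer $c$. The walk $kX+Y$ has length $\Theta(k^2)$, and its total of $\kappa_j-\theta$ is at least $k$. Thus $y_j\ge\theta+\Omega(1/k)$, and we choose $W$ and $\eta$ as for type C. The size is $O(k^2)$ and $|T|=\Theta(k^3)$. ∎

### 3.3 Extracting a Nest from Small Equilibria

**Proposition 3.** *Suppose that a borderline two-agent instance has a sequence of profiles whose sizes $m$ and regrets $\delta$ satisfy $m\delta\to0$.*

1. *Some template has a nest of type A, B, C or D.*
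2. *If $m^{3/2}\delta\to0$, then some template has a nest of type A, B or C.*

We prove (1) here and (2) in Section 3.4. Pass to a subsequence on which the template $(U,S)$ of Lemma 2 is constant. Asymptotic statements refer to this sequence, and $u$ is the mean vector of the outcome.

**The graph faced by an agent.** Discard a prefix of the outcome, so that the vertex and both machine states evolve periodically. Step $t$ leads from time $t$ to time $t+1$ along an edge $e_t$. The *density* of a family of times, steps or intervals is their upper long-run number per unit of time.

The *$a$-node* at time $t$ is the pair of the current vertex and the state of the machine of $b$. The steps trace a strongly connected graph $\Gamma_a$ on the $a$-nodes, whose arcs are labelled by edges of $S$. Agent $a$ can steer the play along any walk of $\Gamma_a$. We record four consequences.

- **(F1)** The graph has $O(m)$ nodes. A node and a label determine the next node. The labels of two distinct arcs leaving one node form an $a$-switch.
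- **(F2)** The labels of a closed walk in $\Gamma_a$ form an $a$-safe set. This is because $a$ can repeat the walk forever and the regret is finite.
- **(F3)** The largest $\kappa_a$-mean $\beta_a$ of a cycle in $\Gamma_a$ has denominator $O(m)$, and $u_a\le\beta_a\le u_a+\delta$. Indeed, $a$ can alternate many turns of a best cycle with a tour of $\Gamma_a$, which preserves the truth value of its goal.
- **(F4)** Each step has a nonnegative *$a$-slack*, which is an integer multiple of the reciprocal of the denominator of $\beta_a$. Over a closed walk $X$ in $\Gamma_a$, the slacks sum to $(\beta_a-\mathrm{avg}_a(X))|X|$. In particular, the average slack is at most $\delta$.

For (F4), let $\varphi(\nu)$ be the greatest total of $\kappa_a-\beta_a$ over walks from a fixed node to $\nu$. Give an arc from $\nu$ to $\nu'$ with label $e$ the slack $\beta_a-\kappa_a(e)+\varphi(\nu')-\varphi(\nu)$.

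Below we choose a linear form that is not constant on $F(S)$, and we *mark* a periodic set of steps that includes all non-critical ones. At least one step in each period is non-critical. Cutting at the marked steps partitions time into finite intervals, called *segments*.

An *$a$-repeat* is the walk between two times of one segment that have the same $a$-node. It is a closed walk of $\Gamma_a$, and all its edges are critical.

**Lemma 4.** *Suppose that both nodes at time $t$ occur at least twice more, later in the same segment. Then, for some agent $a$, the shortest $a$-repeat $X_t$ from $t$ and some $b$-repeat $Y_t$ from $t$ give a nest $(a,E(X_t),E(Y_t))$. The hypothesis fails at only $O(m)$ times in each segment.*

*Proof.* For each agent $c$, let $\ell_c$ be the length of the shortest $c$-repeat from $t$. Let $t_c$ be the least $s\ge t+\ell_c$ with $e_s\ne e_{s-\ell_c}$. It exists because a non-critical edge eventually occurs.

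By (F1), the $c$-nodes have period $\ell_c$ on the times $[t,t_c]$. Hence $(e_{t_c-\ell_c},e_{t_c})$ is a $c$-switch. Moreover, all steps in $[t,t_c)$ use edges of the shortest $c$-repeat.

If $t_a<t_b$ for some $a$, take the two shortest repeats. Then $E(Y_t)$ contains $E(X_t)$ and $e_{t_a}$, and (F2) shows that we have a nest.

Otherwise $t_1=t_2=s$. Name the agents so that $\ell_a\le\ell_b$. The theorem of Fine and Wilf [8] says that a word of length at least $\ell_1+\ell_2$ with periods $\ell_1$ and $\ell_2$ has period $\gcd(\ell_1,\ell_2)$. So $s-t\ge\ell_1+\ell_2$ would imply $e_{s-\ell_1}=e_{s-\ell_2}$. This is impossible, since one edge cannot differ from $e_s$ both exactly in the first action and exactly in the second.

Thus $s<t+2\ell_b$. By periodicity, the $b$-node of time $t$ recurs only once up to time $s$. Let $Y_t$ end at its second recurrence. Then $Y_t$ contains the steps $t,\dots,s$, and again we have a nest.

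Finally, the hypothesis excludes only the last two occurrences of each node in the segment. ∎

**Choosing the linear form.** Let $Q=\{x:x_a\ge\zeta_a\text{ for all active }a\}$. We claim that $Q$ misses $F^\circ(S)$.

Suppose that $x$ belongs to both. By Lemma 2, $u$ violates the fixed linear system defining $F(S)\cap Q$ by at most $\delta$. By Hoffman's error bound [11], it is therefore within $O(\delta)$ of a solution $u'$. For delicate $a$ we get $u'_a\ge\zeta_a+\Omega(1/m)-O(\delta)>\zeta_a$. Thus $(x+u')/2$ is an acceptable point of $F^\circ(S)$. By Lemma 2(2), this contradicts the assumption that the instance is borderline.

A polyhedron that misses the relative interior of a convex set is separated from that set by a hyperplane not containing the set [17, Theorem 20.2]. Apply this to $Q$ and $F(S)$, and recall that $u$ approaches $Q$. We obtain a vector $w\ge0$, vanishing at inactive agents, such that $w\cdot x$ is not constant on $F(S)$ and has maximum $w\cdot\zeta$ there. After passing to a subsequence, one of two cases holds.

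**Case 1: both entries of $w$ are positive, or $u$ is within $o(1/m)$ of a fixed vertex of $F(S)$.**

In the first situation, the inequalities $u_a\ge\zeta_a-\delta$ and $w\cdot u\le w\cdot\zeta$ give $u=\zeta+O(\delta)$. Put $p=\zeta$ and $\psi(x)=w\cdot x$. In the second situation, let $p$ be the vertex, and let $\psi$ be maximised over $F(S)$ only at $p$.

In both situations, $p$ is a fixed rational point with $u=p+o(1/m)$, and $\psi$ is not constant on $F(S)$. Also, any maximiser of $\psi$ that agrees with $p$ in one coordinate equals $p$. By Lemma 2(1), $p$ is acceptable. By (F3) and the denominator bound, eventually $\beta_a=p_a$ for both agents, and so $u\le p$.

Mark the steps that are non-critical or have positive slack for either agent. Positive slacks are now $\Omega(1)$, so the marked steps have density $o(1/m)$. Hence Lemma 4 applies at some time $t$. Each of $X_t$ and $Y_t$ maximises $\psi$ and, by (F4), has a mean that agrees with $p$ in one coordinate. So both have mean $p$, and the nest has type A.

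This proves both parts of Proposition 3 in Case 1.

**Case 2: only one entry $w_i$ is positive, and $u$ is at distance $\Omega(1/m)$ from every vertex of $F(S)$.**

Here $\zeta_i=\max F_i(S)$. Since $u_i\le\zeta_i$, Lemma 2(1) shows that $i$ is not delicate. So $i$ is flat.

As $u_i\ge\zeta_i-\delta$, the non-critical steps have density $O(\delta)$, and $u_j$ is within $O(\delta)$ of $[\mathit{lo},\mathit{hi}]$. The ends of the face $x_i=\zeta_i$ are vertices of $F(S)$, so
$$\mathit{lo}+\Omega(1/m)\le u_j\le\mathit{hi}-\Omega(1/m).$$
Thus $\beta_j\in(\mathit{lo},\mathit{hi})$. By Lemma 2(1), (F3) and the denominator bound, $\beta_j$ is acceptable for $j$. We conclude that
$$\beta_j\in J,\qquad u_j\ge\theta-\delta.\tag{2}$$

Mark the non-critical steps. If $\beta_j=\theta$, also mark the steps of positive $j$-slack, which in that case have slack $\Omega(1)$. Either way, *segments have density $O(\delta)$*.

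Call a time *ordinary* if Lemma 4 applies there and every $j$-repeat starting there has $\kappa_j$-mean in $J$. We claim that
$$\text{non-ordinary times have density }O(m\delta).\tag{3}$$
The times at which Lemma 4 does not apply have density $O(m\delta)$. If $\beta_j=\theta$, every $j$-repeat has mean $\beta_j\in J$, and (3) follows.

Otherwise $\beta_j\ge\theta+\Omega(1/m)$. A $j$-repeat with mean outside $J$ has mean at most $\theta$, so its average slack is $\Omega(1/m)$. Choose such repeats greedily from left to right, with disjoint steps, so that they cover all times at which such a repeat starts. By (F4), their steps have density $O(m\delta)$. This proves (3).

Assume from now on that there is no nest of type B. Then at every ordinary time $t$, the inner agent in Lemma 4 is $i$, and $\mathrm{avg}_j(Y_t)\in J$.

*Scan* the play as follows. At an ordinary time $t$, *jump* to the end of $X_t$. At any other time, advance by a single step. By (3), the single steps have density $O(m\delta)$.

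Suppose that there is no nest of type D either. Then every cycle in every set $E(X_t)$ has $\kappa_j$-mean below $\theta$. The game graph has finitely many simple cycles, so every jump has mean at most $\theta-\Omega(1)$. It follows that $u_j\le\theta-\Omega(1)+O(m\delta)$, contrary to (2). This proves Proposition 3(1). ∎

### 3.4 The Gap Between the Exponents 1/2 and 2/3

We remain in Case 2 and assume that there is no nest of type B or C. To prove Proposition 3(2), we show that $\delta=\Omega(m^{-3/2})$. We partition time in two ways and compare the partitions.

**Lemma 5.** *The segments can be partitioned into intervals, called runs, such that the $i$-nodes within each run are distinct and the runs have density $O(m\delta)$.*

*Proof.* Define the *excess* of a walk as its total of $\kappa_j-\theta$. Let $t$ be ordinary. Since there is no nest of type C, the set $F_j^\circ(E(X_t))$ lies below $\theta$. So $X_t$ has negative excess, which is at most $-\Omega(1)$ by integrality. Moreover, every closed walk in $E(X_t)$ has nonpositive excess.

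We claim that any family of walks $X_t$, with $t$ ordinary and with pairwise disjoint steps, has density $O(m\delta)$. Suppose that a jump of the scan contains $q$ members of the family. Deleting them leaves a closed walk, possibly empty, within the edge set of the jump. So the jump has excess at most $-\Omega(\max(q,1))$.

By (2), the average excess of the play is at least $-\delta$, and the single steps contribute only $O(m\delta)$ to it. Therefore the jumps, and the members contained in jumps, have density $O(m\delta)$. Every other member starts inside a jump and contains the step just after that jump, so there is at most one such member per jump. This proves the claim.

Now cut each segment greedily, starting a new run whenever the current $i$-node has already occurred in the current run. If that earlier occurrence was at time $t$, the cut completes the shortest $i$-repeat from $t$. The repeats completed by different cuts have disjoint steps. Those with $t$ ordinary have density $O(m\delta)$ by the claim, and the others have density $O(m\delta)$ by (3). Segment boundaries add $O(\delta)$. ∎

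**Lemma 6.** *Each segment can be partitioned into intervals, called blocks, such that each block contains $O(m)$ ordinary times and each $i$-node occurs in at most three blocks of the segment.*

*Proof.* The segment traces a subgraph of $\Gamma_i$ and visits its strongly connected components one after another. Call the interval of time spent in one component an *epoch*. Different epochs have no $i$-node in common, so it suffices to partition a single epoch $I$.

Let $t$ be the first ordinary time of $I$ whose $j$-node recurs later in $I$. The ordinary times of $I$ before $t$ have distinct $j$-nodes, so we can make the part of $I$ before $t$ one block. If there is no such $t$, all of $I$ is one block. Otherwise call the rest of $I$ its *tail*, and let $Z$ be the shortest $j$-repeat from $t$. Then $\mathrm{avg}_j(Z)\in J$.

Let $C_I$ be the set of edges of the steps inside $I$. These steps trace a strongly connected subgraph of $\Gamma_i$, so $C_I$ is $i$-safe. The subgraph is proper, because it has only critical labels. Since $\Gamma_i$ is strongly connected, some node therefore has one outgoing arc inside the subgraph and another outside it. This gives an $i$-switch from $C_I$ to $S$.

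Suppose that some $j$-node of $Z$ were left along two different arcs by steps inside $I$. Then $(j,E(Z),C_I)$ would be a nest of type B. So this does not happen. It follows that $Z$ is a simple cycle of $\Gamma_j$, that $|Z|=O(m)$, and that the tail just goes round $Z$.

Next suppose that an $i$-repeat in the tail had length at least $|Z|$. Its edge set would be $E(Z)$, which would therefore be $i$-safe. The repeat $X_t$ lies in the tail, and $Z$ is an initial part of $Y_t$, so
$$E(X_t)\subseteq E(Z)\subseteq E(Y_t).$$
Hence $(i,E(Z),E(Y_t))$ would be a nest, with the switches supplied by Lemma 4. It would have type C, because $\mathrm{avg}_j(Z)\in J$.

So all $i$-repeats in the tail are shorter than $Z$. Cut the tail into blocks of $|Z|$ times, the last possibly shorter. Each $i$-node occurs in at most two of these blocks. ∎

*Proof of Proposition 3(2).* By Lemma 6, the numbers of distinct $i$-nodes in the blocks of a segment sum to $O(m)$. In particular, blocks have density $O(m\delta)$.

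Call a block *large* if it contains at least $\sqrt m$ distinct $i$-nodes. A segment has $O(\sqrt m)$ large blocks, each with $O(m)$ ordinary times. So the ordinary times in large blocks have density $O(m^{3/2}\delta)$.

The common refinement of runs and blocks consists of intervals of density $O(m\delta)$. The $i$-nodes in each of these intervals are distinct. Hence an interval inside a block that is not large has fewer than $\sqrt m$ times. So the times in such blocks also have density $O(m^{3/2}\delta)$.

Adding the non-ordinary times gives $1=O(m^{3/2}\delta)$, as required. ∎

### 3.5 Assembling the Proof

*Proof of Theorem 1.* If an exact equilibrium exists, then $M$ is bounded. For a borderline instance, Propositions 1, 2 and 3 give the following classification, in which nests range over all templates.

| Nests available | $M(\epsilon)$ | Upper bound | Lower bound |
|---|---|---|---|
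| some of type A, B or C | $\Theta(\epsilon^{-1/2})$ | Proposition 2 | Proposition 1 |
| none of these, but some of type D | $\Theta(\epsilon^{-2/3})$ | Proposition 2 | Proposition 3(2) |
| none of the four types | $\Theta(\epsilon^{-1})$ | Proposition 1 | Proposition 3(1) |

There are finitely many templates and nests, and each type is tested by a rational linear system. So the classification is decidable.

If $\Phi$ implies both goals, then every strongly connected subset of $S$ is safe for both agents. A nest $(i,C_0,C)$ of type D then yields the nest $(i,C,C)$ of type C. So the middle row does not occur.

It remains to realise the four cases. In Example 1 either agent can force $\mathit{out}$ at once. So in every template both agents are active, neither is delicate, and $\zeta=(0,0)$. Since $S$ visits $\mathit{service}$, all points of $F^\circ(S)$ have negative first coordinate, and there is no exact equilibrium.

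Among the edges that avoid $\mathit{out}$, the only $1$-switch is between $(1,1)$ and $(2,1)$ at $\mathit{hub}$. The only $2$-switch is between $(3,3)$ and $(3,4)$. If a template has a nest, then $S$ contains both switches. Agent 1 is then the only flat agent, and $J=[0,\frac12)$.

In a nest of any of the four types, $C$ avoids $\mathit{service}$. The inner agent is therefore agent 1, and $C_0$ visits $\mathit{toll}$. Being $1$-safe, $C_0$ avoids $\mathit{bonus}$. Hence $F_2^\circ(C_0)$ is negative, which rules out types A, B and C.

For a nest of type D, let $U=S$ consist of all edges that avoid $\mathit{out}$. Obtain $C$ by removing $\mathit{service}$, and $C_0$ by also removing $\mathit{bonus}$. The loop at $\mathit{hub}$ shows that $0\in F_2(C_0)$. Thus $M(\epsilon)=\Theta(\epsilon^{-2/3})$.

Three variants of the example give the other rates.

- With $\gamma_1=\mathsf{false}$, the nest $(1,C,C)$ has type C, so the rate is $\epsilon^{-1/2}$.
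- If $(2,1)$ leads to $\mathit{out}$, the instance is still borderline but has no nest, so the rate is $\epsilon^{-1}$.
- With $\Phi=\mathsf{true}$, the profile in which both agents force $\mathit{out}$ is an exact equilibrium. ∎

## 4 Anchored Games Have Entropic Exponents

The number of agents is now arbitrary. Call a game *anchored* if it satisfies two conditions.

1. All agents have the same goal and the same weights.
2. Some agent has a strategy that guarantees the supremum $(s^*,\zeta)$ of the payoffs of all executions.

In an anchored game, a profile with payoff $(s^*,x)$ has regret exactly $\zeta-x$, and every other profile has infinite regret. Near-optimal planning for a team takes this form after rescaling the weights: give one agent an initial option that pays the optimum, and let $\Phi$ forbid that option.

Fix a borderline anchored instance. Call a reachable strongly connected set $S$ *admissible* if it satisfies $\Phi$, gives the goal the truth value $s^*$, and has maximum cycle mean $\zeta$. The critical edges of $S$, taken with respect to the common weight, split into strongly connected *critical components*. Some edge of $S$ is not critical, since otherwise there would be an exact equilibrium.

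An *exit* is a triple $(C,r,f)$ in which $C$ is a critical component of an admissible $S$, and $r\in C$ and $f\in S\setminus C$ have the same source.

Let $P$ be a distribution on edges of $C$ with a common source, and let $P_a$ be the induced distribution of the action of $a$. Write $H$ for Shannon entropy, with natural logarithms. Let $\mathcal R(C,r,f)$ be the convex hull of the vectors
$$\chi=\big(\mathbf 1[r_a\ne f_a]\big)_{a\in\mathrm{Ag}}\qquad\text{and}\qquad\rho(P)=\left(\frac{H(P_a)}{H(P)}\right)_{a\in\mathrm{Ag}},$$
where $P$ ranges over all such distributions with $H(P)>0$. Each vector describes how much memory the agents spend per bit of a shared counter.

**Theorem 2.** *For every borderline anchored instance, $M(\epsilon)=\epsilon^{-\alpha+o(1)}$, where*
$$\alpha=\min_{(C,r,f)}\ \inf_{\rho\in\mathcal R(C,r,f)}\ \max_{a\in\mathrm{Ag}}\rho_a$$
*and the minimum ranges over all exits.*

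The coordinates of each generating vector lie in $[0,1]$ and sum to at least $1$. Hence $1/n\le\alpha\le1$. We prove the upper and lower bounds in turn, and then compute some exponents.

### 4.1 A Counter Stored in Projections

Fix $\eta\in(0,1)$. Choose an exit, with admissible set $S$, and a convex combination $\rho=\lambda_0\chi+\sum_{l\ge1}\lambda_l\rho(P^l)$ such that $\max_a\rho_a\le\alpha+\eta$. By continuity, we may assume that the distributions $P^l$ are rational.

For a common denominator $L$, let $\mathcal W_l$ be the set of words of length $L$ whose letters are edges, occurring with frequencies exactly $P^l$. The standard bounds on multinomial coefficients give two facts for large $L$.

- The set $\mathcal W_l$ has at least $e^{(1-\eta)LH(P^l)}$ words.
- These words have at most $e^{LH(P^l_a)}$ different projections to the actions of $a$.

Fix such an $L$, and order each $\mathcal W_l$.

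For a large parameter $k$, form a counter with $\lfloor\lambda_lk/(LH(P^l))\rfloor$ digits ranging over $\mathcal W_l$, for each $l\ge1$. *Each agent stores only its own projection of each digit.*

Let $v$ be the source of $r$. To increment a digit, the agents walk in $C$ from $v$ to the common source of its letters. They play these letters in order, returning to that source after each one along a fixed path in $C$. Each agent can do this from its projection. All agents observe the decisions, and so learn the whole digit, which fits in a buffer of constant size. Each agent then stores its projection of the next word, and they walk back to $v$.

If the digit has wrapped round, the agents go on to increment the next digit. Otherwise they start again with the first digit.

Whenever the whole counter wraps round, the agents play $r$ and return to $v$ within $C$. Every $\lceil e^{\lambda_0k}\rceil$-th time, they instead play $f$ and return to $v$ along a fixed walk in $S$ that covers $S$. Only agents with $r_a\ne f_a$ need to count these occasions, since the others learn the result from the decision. If there are no digits, the agents simply repeat this last procedure.

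The control needs $O(k)$ states, so agent $a$ has $O(ke^{\rho_ak})$ states in all. The outcome takes exactly the edges of $S$ infinitely often. One full round has length $\Omega(e^{(1-\eta)k})$, and apart from one fixed closed walk it consists of closed walks in $C$. The regret is therefore $O(e^{-(1-\eta)k})$. As $\eta$ was arbitrary, $M(\epsilon)\le\epsilon^{-\alpha+o(1)}$. ∎

### 4.2 No Profile Does Better

We need the finite case of the duality between entropy inequalities and Brascamp–Lieb inequalities [3]. We include its short proof.

**Lemma 7.** *Let $R$ be a set of decisions, and let $c_a\ge0$. Suppose that $H(P)\le\sum_ac_aH(P_a)$ for every distribution $P$ on $R$. Then all distributions $q_a$ on actions satisfy*
$$\sum_{g\in R}\prod_aq_a(g_a)^{c_a}\le1.$$

*Proof.* Factors with $c_a=0$ are omitted throughout. Let $z$ be the sum, and assume that $z>0$. Put $P(g)=z^{-1}\prod_aq_a(g_a)^{c_a}$. By Gibbs' inequality,
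$$H(P)=\log z+\sum_ac_a\,\mathbb E_P[-\log q_a(g_a)]\ge\log z+\sum_ac_aH(P_a).$$
Hence $z\le1$. ∎

Consider a profile of size $m$ and sufficiently small regret $\delta$. The edges taken infinitely often form an admissible set, because there are only finitely many sets of edges. The non-critical steps have positive density $O(\delta)$. So the outcome contains a factor $e_1\cdots e_\ell f$ with $\ell=\Omega(1/\delta)$, in which all the $e_t$ lie in one critical component $C$ and $f$ is not critical.

Some vertex is the source of $N=\Omega(1/\delta)$ of the steps $e_t$. Choose one of these steps $t$ uniformly at random, and let $\xi=e_t\cdots e_\ell f$. The $N$ possible words are distinct, and each contains $f$ only at its end. Put $\Lambda=\log N$.

For a proper prefix $\pi$ of a possible word, let $p(g\mid\pi)$ be the conditional probability that the next letter is $g$. Let $p_a(\cdot\mid\pi)$ be its marginal on the actions of $a$. Given $\pi$, all possible next letters have the same source.

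Along $\xi$, let $h$ be the sum of $-\log p(g\mid\pi)$ over all letters but the last, and let $h'$ be the term for the last letter. Define $h_a$ and $h'_a$ in the same way from $p_a(g_a\mid\pi)$. Then $h+h'=\Lambda$.

For each $r\in C$ with the same source as $f$, separate $\mathcal R(C,r,f)$ from the open set $\{\rho:\max_a\rho_a<\alpha\}$. This gives a probability vector $w^r$ with $w^r\cdot\rho\ge\alpha$ throughout $\mathcal R(C,r,f)$. We prove three estimates, each of which fails with probability $O(1/\Lambda)$.

**The information in one machine.** Fix a state of the machine of $a$. Consider the possible words along which the machine, started in that state, produces the correct actions of $a$. After each prefix, all continuations among these words have the same action of $a$. So the sum over these words of
$$\prod\frac{p(g\mid\pi)}{p_a(g_a\mid\pi)}$$
is at most $1$. Every possible word arises from some state, so $\mathbb E[e^{h_a+h'_a}]\le m$. Markov's inequality gives
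$$h_a+h'_a\le\log m+\log\Lambda\qquad\text{for all }a.\tag{4}$$

**The steps inside $C$.** Fix $r$. As the letters of $\xi$ are revealed, multiply together the factors
$$\frac{\prod_ap_a(g_a\mid\pi)^{w^r_a/\alpha}}{p(g\mid\pi)},$$
and set the product to $0$ when $f$ appears. By Lemma 7 with $c_a=w^r_a/\alpha$, this is a nonnegative supermartingale starting at $1$. By the maximal inequality, the probability that it ever exceeds $\Lambda$ is at most $1/\Lambda$. Its value just before $f$ is $\exp(h-\sum_aw_a^rh_a/\alpha)$. Hence
$$\alpha h\le\sum_aw^r_ah_a+\log\Lambda\qquad\text{for all }r.\tag{5}$$

**The last step.** Let $p^*(\pi)=\max_gp(g\mid\pi)$. The entropy of $p(\cdot\mid\pi)$ is at least $1-p^*(\pi)$, so the chain rule gives
$$\sum_\pi\Pr[\pi\text{ is a prefix of }\xi]\,(1-p^*(\pi))\le\Lambda.$$
Therefore, except with probability at most $1/\Lambda$, the prefix $\pi$ just before $f$ satisfies $1-p^*(\pi)\le\Lambda^2p(f\mid\pi)$.

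If $f$ is the only possible letter after $\pi$, then $h'=0$, and we choose $r$ arbitrarily. Otherwise some most likely letter $r$ belongs to $C$, because $\pi f$ is just one of the equally likely words. For each $a$ with $r_a\ne f_a$ we then have $p_a(f_a\mid\pi)\le1-p^*(\pi)$, and so $h'\le h'_a+2\log\Lambda$. Since $w^r\cdot\chi\ge\alpha$, in both cases
$$\alpha h'\le\sum_aw^r_ah'_a+2\log\Lambda.\tag{6}$$

For large $N$, some word satisfies (4), (5) and (6). Adding (5) and (6), and then using (4), gives $\alpha\log N\le\log m+4\log\log N$. Thus
$$M(\epsilon)=\Omega\big(\epsilon^{-\alpha}/\log^4(1/\epsilon)\big),$$
which completes the proof of Theorem 2. ∎

### 4.3 Rational and Transcendental Exponents

**Corollary 1.** *For all $1\le k\le n$, some $n$-agent instance has $M(\epsilon)=\epsilon^{-k/n+o(1)}$. For every $n\ge3$, some $n$-agent instance has $M(\epsilon)=\epsilon^{-\alpha_n+o(1)}$, where*
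$$\alpha_n=1-\frac{(n-1)\log(n-1)}{n\log n}$$
*is transcendental. In each case the arena has three states.*

*Proof.* Let $R$ be a set of at least two decisions. Add two new actions, $\star$ and $\mathit{quit}$. The states are $\mathit{work}$, $\mathit{service}$ and $\mathit{out}$, with common weights $0$, $-1$ and $0$.

At the initial state $\mathit{work}$, a decision in $R$ stays there, the decision $(\star,\dots,\star)$ leads to $\mathit{service}$, and every other decision leads to the absorbing state $\mathit{out}$. From $\mathit{service}$ the play always returns to $\mathit{work}$. All goals are $\mathsf{true}$, and $\Phi=\mathsf{GF}\,\mathit{service}$.

This instance is anchored and borderline. The critical components are the nonempty sets of loops labelled by $R$, and $\chi=(1,\dots,1)$ for every exit.

Suppose that $\sum_aH(P_a)\ge cH(P)$ for every distribution $P$ on $R$. Suppose also that the uniform distribution has $H(P_a)=\frac cnH(P)$ for every $a$. Then Theorem 2 gives $\alpha=c/n$.

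For the first claim, take one bit for each $k$-element set of agents. Let an agent's action list the bits of the sets containing it, and let $R$ consist of the resulting decisions. Shearer's inequality [6] states that if every coordinate of a random vector appears in $k$ of a family of projections, then the entropies of the projections sum to at least $k$ times the entropy of the vector. So both conditions hold with $c=k$.

For the second claim, let $R\subseteq\{0,1\}^n$ consist of the unit vectors, and put $c=n\alpha_n$. Kane and Tao [13, Theorem 2] proved for $n=3$, and Ivanisvili [12, Theorem 1] for general $n$, that all functions $\phi_a:\{0,1\}\to\mathbb R_{\ge0}$ satisfy
$$\sum_{g\in R}\prod_a\phi_a(g_a)\le\prod_a\big(\phi_a(0)^c+\phi_a(1)^c\big)^{1/c}.$$
With $\phi_a=P_a^{1/c}$ the right-hand side is $1$. Gibbs' inequality then gives $cH(P)\le\sum_aH(P_a)$. For the uniform distribution, direct calculation gives $H(P_a)=\alpha_n\log n$.

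Finally, $\log(n-1)/\log n$ is irrational for $n\ge3$. It is therefore transcendental by the Gelfond–Schneider theorem. ∎

For instance, suppose that exactly one of three robots must act at each step, and that all three must attend a service together. The least number of states per robot is then $\epsilon^{-0.5793\ldots+o(1)}$.

## 5 Related Work

The games and the solution concept are those of Gutierrez et al. [10], who treat existence for a given $\epsilon$. Our templates follow their description of equilibrium outcomes by punishing values, which builds on the work of Ummels and Wojtczak [18]. We additionally record whether a punishing value is attained.

The need for unbounded memory in mean-payoff parity games was shown by Chatterjee, Henzinger and Jurdziński [5]. Bloem et al. [2] gave finite-state approximations. Le Roux and Pauly [14] showed that turn-based multiplayer mean-payoff parity games have finite-memory $\epsilon$ Nash equilibria but may lack exact ones.

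The closest quantitative results are the linear upper bound that follows from Chatterjee and Doyen [4] and the matching linear bounds of Najib [15]. The latter measures the memory of a coalition by the size of a single joint transducer. Proposition 1 is a modest extension of these bounds to equilibria. Theorems 1 and 2 concern what happens when memory is measured per agent, and we know of no earlier result that determines these rates.

Repeated games played by automata have a long history in economics. Viewing a best response as an optimisation problem on the opponent's states is a standard device there [1], and Neyman [16] studied equilibria under bounds on machine size. Gossner, Hernández and Peretz [9] studied the random plays that a correlated pair of automata can generate. Our lower bound in Section 4 is in a similar information-theoretic spirit, although it concerns how long deterministic machines can delay an event while restricted to given joint actions. The succinctness gained by cooperating automata is also classical [7].

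The duality in Lemma 7 is due to Carlen and Cordero-Erausquin [3]. The constants $1/\alpha_n$ come from the work of Kane and Tao [13] and Ivanisvili [12] on counting disjoint unions in set systems. Their inequalities enter only in Corollary 1.

## 6 Conclusion

We have studied how much memory each agent needs as finite-state equilibria become more precise. For two agents there are exactly four growth rates, and a finite certificate of nested loops determines which one holds. For anchored games with any number of agents, the exponent is given by an entropy formula and can be transcendental.

For three or more agents with conflicting interests, we have proved only the bounds of Proposition 1. The counter of Section 4.1 does not carry over directly. An agent may profit from misreporting its share, and the others may be unable to tell who lied. Whether $\log M(\epsilon)/\log(1/\epsilon)$ always converges in such games remains open. So does the exact complexity of deciding the rate in Theorem 1.
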